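\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SBM}{\mathsf{SBM}}

\title{A short proof of efficient recovery in\\ stochastic block models with many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chin, Mossel, Sohn, and Wein (2025) showed that a sparse block model with $q\to\infty$ communities can be weakly recovered in polynomial time above the Kesten--Stigum (KS) bound $d\lambda^2=1$. For $q=n^\chi$ with $\chi>1/2$, they showed that $d\lambda^{1/\chi}>C(\log d)^2$ also suffices, so that the KS bound can be crossed.

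We give a short, self-contained proof of both statements. With more than $\sqrt n$ communities, a bounded number of disjoint short paths between two vertices certifies that they share a community. With fewer communities, we use a weighted walk count and control all the moments we need by one inequality, obtained by counting $\Z_q$-flows. The proof also gives more: the factor $C(\log d)^2$ can be replaced by $1+\eta$ for any fixed $\eta>0$.
\end{abstract}

\section{Introduction}

The \emph{stochastic block model} hides a partition of $n$ vertices into $q$ communities inside a random graph. In its sparse symmetric form, it is described by an average degree $d$ and a signal strength $\lambda$. Decelle, Krzakala, Moore, and Zdeborov\'a~\cite{DKMZ} predicted that, for fixed $q$, an efficient algorithm can find a partition correlated with the hidden one exactly when $d\lambda^2$ exceeds the \emph{Kesten--Stigum (KS) bound} of $1$. Algorithms reaching this bound were found for two communities in~\cite{Mas,MNS,BLM} and for every fixed $q$ in~\cite{AS}.

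Chin, Mossel, Sohn, and Wein~\cite{CMSW} let $q$ grow with $n$. Their main theorem says that recovery is still efficient above the KS bound, and that it is efficient in a region below the bound once $q$ is polynomially larger than $\sqrt n$. Its proof combines a detailed moment analysis of non-backtracking walks with branching process estimates and a boosting step. Here we prove the theorem by elementary first and second moment calculations, and we sharpen the condition for crossing the KS bound.

\subsection{Main results}

To sample $G\sim\SBM(n,q,d,\lambda)$, give the vertices $v\in V=[n]$ independent uniform labels $\sigma_v\in[q]$. Given the labels, join each pair independently, with probability $a/n$ if its labels agree and $b/n$ if they differ. The parameters are related by
\[
d=\frac{a+(q-1)b}{q},\qquad \lambda=\frac{a-b}{a+(q-1)b}.
\]
All of them may depend on $n$. As in~\cite{CMSW}, we work in the sparse regime, where $d$ is bounded, and algorithms are given the parameters and may use randomness. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

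\begin{definition}
An algorithm achieves \emph{$\delta$-recovery} if, with high probability, its output $\widehat\sigma\in[q]^V$ has \emph{alignment}
\[
A(\widehat\sigma,\sigma):=\max_{\pi\in S_q}\frac1n\sum_{v\in V}\one\{\widehat\sigma_v=\pi(\sigma_v)\}>\delta .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\eta>0$ and $\bar d\ge1+\eta$. There is $\delta=\delta(\eta,\bar d)>0$ for which the following holds. Let $G\sim\SBM(n,q,d,\lambda)$ with $q=n^\chi\to\infty$, $\chi\le1$, $d\le\bar d$, and $\lambda\ge0$.
\begin{enumerate}
\item If $q>\sqrt n$ and $d\lambda^{1/\chi}\ge1+\eta$, then Algorithm~\ref{alg:below} achieves $\delta$-recovery.
\item If $q\le\sqrt n$ and $d\lambda^2\ge1+\eta$, then Algorithm~\ref{alg:above} achieves $\delta$-recovery.
\end{enumerate}
With high probability, each algorithm uses at most $n^{2+o(1)}$ arithmetic operations.
\end{theorem}

A time-out turns the last statement into a worst-case bound. The recovery theorem of~\cite{CMSW} follows at once, with our algorithms in place of theirs.

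\begin{corollary}[{\cite[Theorem~1.2]{CMSW}}]\label{cor:cmsw}
For $G\sim\SBM(n,q,d,\lambda)$ in the sparse regime, $\delta$-recovery is achievable in polynomial time in each of the following cases.
\begin{enumerate}
\item $q=n^\chi$ with $1/2+\varepsilon\le\chi<1$, $d\ge2$, and $d\lambda^{1/\chi}>C(\log d)^2$ for a universal constant $C$. Here $\delta=\delta(d)>0$.
\item $q\to\infty$, $n/(q\log^3n)\to\infty$, and $d\lambda^2\ge1+\eta$. Here $\delta=\delta(\eta,d)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, take $C=5$ and apply Theorem~\ref{thm:main}(1) with $\eta=1$. In part 2, the constraint $\lambda\ge-1/(q-1)$ forces $\lambda\in(0,1]$ for large $n$. If $q\le\sqrt n$, apply Theorem~\ref{thm:main}(2). Otherwise $d\lambda^{1/\chi}\ge d\lambda^2$, and Theorem~\ref{thm:main}(1) applies.
\end{proof}

The condition on $n/(q\log^3n)$ was not used. A lower bound such as $d\ge2$ is implicit in~\cite{CMSW}, since $C(\log d)^2$ vanishes at $d=1$ while recovery is impossible for $d\lambda<1$ \cite[Theorem~1.7]{CMSW}. Any other bound $d\ge d_0>1$ works with $C=2/(\log d_0)^2$.

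\subsection{Proof techniques}

Write $m=n/q$ for the typical size of a community, and put $s=d\lambda$. Both algorithms first produce a list of $\Theta(nm)$ pairs of vertices, a constant fraction of which lie inside communities. Random pivots turn any such list into a labeling (Lemma~\ref{lem:round}). This step tolerates a constant fraction of wrong pairs, so we never need to approximate a walk statistic by a local estimator.

Below the KS bound we compare distances. A community contains an Erd\H{o}s--R\'enyi graph of average degree $s$, in which typical distances are about $\log_s m$. Typical distances in $G$ are about $\log_d n$. For $s>1$,
\[
\log_s m<\log_d n\iff s>d^{1-\chi}\iff d\lambda^{1/\chi}>1,
\]
which explains the signal-to-noise ratio of~\cite{CMSW}. Under this condition, two vertices in different communities are joined by a path of length $\lceil\log_s m\rceil$ with probability $n^{-\Omega(1)}$. Asking for $M$ disjoint paths raises this probability to the power $M$, while inside a community it costs only a constant factor. In~\cite{CMSW} the error probability is reduced by cutting the graph into $\Theta(\log d)$ parts. Disjoint paths give the same independence with no loss in the degree.

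Above the KS bound we count walks with centered edge weights. Averaging over the labels is the delicate step when $q$ is large. After a Fourier expansion in $\Z_q$, the average becomes a sum of nonnegative terms indexed by flows, and each cycle in a union of walks is seen to cost a factor $q/n$. We use only walks that are self-avoiding on windows of length about $\sqrt{\log n}$. Such walks can be summed quickly, and they have only $n^{o(1)}$ shapes per cycle. Hence just one family of configurations has to be evaluated, namely a cycle with two tails.

We do not use the path-counting lemmas, tangles, or walk decompositions that~\cite{CMSW} takes from~\cite{MNS}. We also do without high-degree representatives, conditioned block models, and couplings with trees. The outside tools are standard concentration inequalities and the location of the binomial median.

\subsection{Discussion and future directions}

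Centered walk counts come from Mossel, Neeman, and Sly~\cite{MNS}, and the cycle with two tails is also the main term in~\cite{CMSW}. Hopkins and Steurer~\cite{HS} simplified the case of fixed $q$ by proving only a constant correlation with the community matrix and then rounding. We follow that plan above the KS bound. They evaluate self-avoiding walk counts by color coding~\cite{AYZ}, in a time whose exponent depends on $\eta$. Our walks combine color coding with the idea, due to Abbe and Sandon~\cite{AS}, of forbidding only short cycles. The flow expansion is classical for the Potts model; see~\cite{Tut,Sok}. Random pivots are familiar from correlation clustering~\cite{ACN}, and they take the role of the representatives in~\cite{CMSW}.

Short disjoint paths were used by Chung and Lu~\cite{CL}, and short flows by Andersen, Chung, and Lu~\cite{ACL}, to separate a locally well-connected graph from added random edges. Mossel and Xu~\cite{MX} used disjoint paths for seeded graph matching. For planted partitions, the closest rule we know is that of G\"osgens and Dreveton~\cite{GD}, who keep an edge when its ends have two common neighbors. Their rule is suited to communities dense enough to contain many triangles.

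Carpentier, Giraud, and Verzelen~\cite{CGV1,CGV2} cross the KS bound at polynomially large degrees by counting fixed motifs, and they refer to~\cite{CMSW} for bounded degrees. They also prove low-degree lower bounds for $q\ge\sqrt n$, up to factors polylogarithmic in $n$. We do not revisit these bounds or the lower bounds of~\cite{CMSW}, which are separate from the recovery theorem. Theorem~\ref{thm:main}(1) removes the logarithmic factor left open in \cite[Section~1.3]{CMSW}, and suggests a sharper form of the question asked there.

\begin{question}
For fixed $\chi\in(1/2,1)$, is efficient weak recovery possible for some constants $d,\lambda$ with $d\lambda^{1/\chi}<1$?
\end{question}

\subsection*{Organization}
Subsection~\ref{sec:prelim} contains the rounding step. Theorem~\ref{thm:main}(1) is proved in Subsection~\ref{sec:below}. Subsection~\ref{sec:walks} gives the moment bounds for walks, and Subsection~\ref{sec:above} deduces Theorem~\ref{thm:main}(2).

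\section{Achievability of efficient recovery}

Throughout, $m=n/q$, $s=d\lambda=(a-b)/q$, and $I_{uv}=\one\{\sigma_u=\sigma_v\}$. We take $n$ large, and implicit constants depend only on $\eta$ and $\bar d$. A \emph{path} is a walk with distinct vertices.

\subsection{Algorithm preliminaries}\label{sec:prelim}

Identify the labels with $\Z_q$, let $\omega=e^{2\pi i/q}$, and let $Y$ be the adjacency matrix of $G$. Then
\begin{equation}\label{eq:edge}
\E[Y_{uv}\mid\sigma]=\frac{d+s(qI_{uv}-1)}{n}=\frac dn+\frac sn\sum_{\xi\in\Z_q\setminus\{0\}}\omega^{\xi(\sigma_u-\sigma_v)}.
\end{equation}
The variables $I_{uv}$ with $u<v$ are pairwise independent with mean $1/q$. By Chebyshev's inequality, with high probability
\begin{equation}\label{eq:pairs}
\sum_{u<v}I_{uv}=\Big(\frac12+o(1)\Big)nm.
\end{equation}

\begin{definition}
A pair of distinct vertices is \emph{good} if both lie in one community and that community has at most $4m$ vertices. For $K\ge1$, a \emph{$K$-sketch} is a graph on $V$ with at most $Knm$ edges, at least $nm/K$ of which are good.
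\end{definition}

The procedure $\textsc{Round}(R,K)$ takes a graph $R$ on $V$ and does the following.
\begin{enumerate}
\item Delete every edge of $R$ that has an endpoint of degree above $16K^2m$.
\item Draw $t=\lfloor q/(40K^2)\rfloor$ independent uniform \emph{pivots} $u_1,\dots,u_t\in V$.
\item Let $\widehat\sigma_v$ be the least $i$ such that $u_iv$ is a remaining edge, or $1$ if there is none.
\end{enumerate}
It takes $O(n^2)$ operations.

\begin{lemma}\label{lem:round}
Fix $K\ge1$. If $R$ is a $K$-sketch, then $\textsc{Round}(R,K)$ has alignment greater than $1/(100K^3)$ with probability $1-o(1)$ as $q\to\infty$, uniformly in $\sigma$ and $R$.
\end{lemma}

\begin{proof}
At most $n/(8K)$ vertices have degree above $16K^2m$, and each meets at most $4m$ good edges. So at least $nm/(2K)$ good edges remain. Let $g(v)$ be the number of these at $v$, so that $\sum_v g(v)\ge nm/K$.

For $v$ with $g(v)>0$, let $B(v)$ consist of the community of $v$ and the remaining neighbors of $v$. Each set $B(v)$ has at most $20K^2m$ elements, and each vertex lies in at most $20K^2m$ of these sets. Call $v$ \emph{captured} if exactly one index $i$ has $u_i\in B(v)$, and $u_iv$ is a remaining good edge. In that case $\widehat\sigma_v=i$, and $u_i$ is the only pivot in the community of $v$. Hence a single permutation of the labels makes every captured vertex correct.

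The probability that $v$ is captured is
\[
t\,\frac{g(v)}n\Big(1-\frac{|B(v)|}n\Big)^{t-1}\ge\frac{t\,g(v)}{2n}.
\]
The expected number of captured vertices is therefore at least $tm/(2K)=(1-o(1))\,n/(80K^3)$. Changing one pivot changes this number by at most $40K^2m$. By McDiarmid's inequality, it exceeds $n/(100K^3)$ except with probability $\exp(-\Omega_K(n^2/(tm^2)))=e^{-\Omega_K(q)}$.
\end{proof}

It remains to find a $K$-sketch with $K=O(1)$.

\subsection{Below the KS threshold -- Theorem~\ref{thm:main}(1)}\label{sec:below}

Assume that $\chi>1/2$ and $d\lambda^{1/\chi}\ge1+\eta$. Set
\[
k=\lceil\log_s m\rceil,\qquad \theta=\frac{\log(1+\eta)}{2\log\bar d},\qquad M=\lceil3/\theta\rceil .
\]
The assumption gives $s\ge d^{1-\chi}\sqrt{1+\eta}$. Thus $s\ge\sqrt{1+\eta}$, and $d^{1-\chi}\le s^{1-\theta}$ because $s^\theta\le\bar d^{\,\theta}=\sqrt{1+\eta}$. Since $k-1\le\log_s m=(1-\chi)\log_s n$, we obtain
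\begin{equation}\label{eq:k}
m\le s^k\le\bar d\,m,\qquad d^k\le\bar d\,n^{1-\theta}.
\end{equation}
Call two vertices \emph{linked} if they are joined by $M$ internally vertex-disjoint paths of length $k$. The constants $m_0$ and $\kappa$ below come from Lemma~\ref{lem:theta}. We take $m_0\ge\max\{10,2\bar d\}$, so that $k\ge2$ whenever $m\ge m_0$.

\begin{algorithm}[Below the KS threshold]\label{alg:below}\leavevmode
\begin{enumerate}
\item If $m<m_0$, give the vertices $1,\dots,q$ distinct labels, label the rest arbitrarily, and stop.
\item List all paths of length $k$ in $G$.
\item Let $R$ consist of the linked pairs that are joined by at most $\log n$ paths of length $k$.
\item Output $\textsc{Round}(R,20/\kappa)$.
\end{enumerate}
\end{algorithm}

The cap of $\log n$ paths is there only to speed up step 3. We first show that links are common inside a community.

\begin{lemma}\label{lem:theta}
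There are $m_0$ and $\kappa\in(0,1]$, depending only on $\eta$ and $\bar d$, such that for $m\ge m_0$ any two vertices $u,v$ of the Erd\H{o}s--R\'enyi graph $G(\lfloor m\rfloor,s/m)$ are linked with probability at least $\kappa$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $m\to\infty$. Put $p=s/m$, and let $Z$ count the ordered $M$-tuples of internally disjoint $u$--$v$ paths of length $k$. Since $k=O(\log m)$, the complete graph has $(1-o(1))m^{M(k-1)}$ such tuples. So $\E Z=(1-o(1))(s^k/m)^M\ge1/2$.

Fix one tuple in the complete graph, and let $\Theta$ be its union. By symmetry, and because the paths in a tuple share no edges,
\[
\frac{\E Z^2}{\E Z}=\E[Z\mid\Theta\text{ is present}]\le B^M,
\qquad B:=\sum_\gamma p^{|E(\gamma)\setminus E(\Theta)|},
\]
where $\gamma$ runs over the $u$--$v$ paths of length $k$ in the complete graph. Thus $\P(Z>0)\ge(\E Z)^2/\E Z^2\ge1/(2B^M)$, and it suffices to show that $B=O(1)$.

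Cut $\gamma$ at its visits to $V(\Theta)$, and call a piece an \emph{excursion} if it is not an edge of $\Theta$. If there are $j$ excursions, the rest of $\gamma$ consists of $j+1$ paths in $\Theta$, possibly of length zero. Fix these paths and the lengths of the excursions, and let $L\le k$ be the sum of those lengths. The inner vertices of the excursions can be chosen in at most $m^{L-j}$ ways, so the contribution to $B$ is at most $m^{L-j}p^L=s^Lm^{-j}$. We now sum, using~\eqref{eq:k}.
\begin{itemize}
\item If $j=0$, then $\gamma$ is one of the $M$ branches of $\Theta$. The total is $M$.
\item If $j=1$, then $\gamma$ follows a branch for its first $i$ steps and a branch for its last $i'$ steps, and $L=k-i-i'$. The total is at most $M^2\sum_{i,i'\ge0}s^{k-i-i'}/m=O(1)$.
\item For $j\ge2$, note that $\Theta$ has at most $Mk$ vertices and at most $2M$ paths between any two of them, hence $O(k^2)$ paths in all. The total is at most $\sum_{j\ge2}O(k^2)^{j+1}k^j\,\bar d\,m^{1-j}=o(1)$.\qedhere
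\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Suppose first that $m<m_0$. The number of distinct values among $\sigma_1,\dots,\sigma_q$ has mean at least $(1-1/e)q$, so by McDiarmid's inequality it exceeds $q/2$ with high probability. The alignment then exceeds $1/(2m_0)$. From now on let $m\ge m_0$.

\emph{No pair in different communities is linked.} Fix a $u$--$v$ path $\gamma$ of length $k$ in the complete graph, and multiply the expansions~\eqref{eq:edge} along it. Averaging over an inner label forces the two adjacent edges to carry the same frequency $\xi\in\Z_q$. Therefore
\begin{equation}\label{eq:path}
\P(\gamma\subseteq G\mid\sigma_u,\sigma_v)=\frac{d^k+s^k(qI_{uv}-1)}{n^k}.
\end{equation}
Given $\sigma_u$ and $\sigma_v$, internally disjoint paths appear independently. So by~\eqref{eq:k},
\[
\P(u,v\text{ are linked}\mid\sigma_u\ne\sigma_v)\le\Big(n^{k-1}\cdot\frac{d^k}{n^k}\Big)^M=O(n^{-3}).
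\]
By a union bound and~\eqref{eq:pairs}, with high probability $R$ has at most $nm$ edges.

\emph{Many good pairs are linked.} A binomial variable is at least the integer part of its mean with probability at least $1/2$~\cite{KB}. So each community has at least $\lfloor m\rfloor$ vertices with probability at least $1/2$. These $q$ events have nonpositive covariances: given that one community has size $x$, the size of another is $\mathrm{Bin}(n-x,1/(q-1))$, which is stochastically decreasing in $x$. Also, at most $q/4$ communities have more than $4m$ vertices. By Chebyshev's inequality, with high probability at least $q/5$ communities have size between $\lfloor m\rfloor$ and $4m$.

Condition on such a $\sigma$, and pick $\lfloor m\rfloor$ vertices in each of these communities. The graphs induced on these sets are independent and have edge probability $a/n\ge s/m$. The number of pairs linked within one of them lies in $[0,m^2]$, and by Lemma~\ref{lem:theta} its mean is at least $\kappa\binom{\lfloor m\rfloor}2\ge\kappa m^2/3$. By Hoeffding's inequality, with high probability at least $\kappa qm^2/16=\kappa nm/16$ good pairs are linked.

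By~\eqref{eq:path} and~\eqref{eq:k}, the expected number of paths of length $k$ whose ends share a label is at most $n(d^k/q+s^k)\le2\bar d\,nm$. So with high probability the cap in step 3 removes only $o(nm)$ good pairs. Hence $R$ is a $(20/\kappa)$-sketch, and Lemma~\ref{lem:round} gives $\delta$-recovery.

\emph{Running time.} The expected number of paths of length at most $k$ is at most $\sum_{j\le k}nd^j=o(n^2)$. With high probability, depth-first search lists them within $n^{2+o(1)}$ operations. Step 3 examines at most $(\log n)^M$ tuples of paths for each pair.
\end{proof}

\subsection{Weighted walk statistics}\label{sec:walks}

For the rest of the paper, assume that $q\le\sqrt n$ and $d\lambda^2\ge1+\eta$. We now set
\[
\rho=\frac d{s^2}\le\frac1{1+\eta},\qquad k=\Big\lceil\frac{2\log n}{\log(1+\eta)}\Big\rceil,\qquad \ell=\lceil\sqrt k\,\rceil,
\]
so that $\rho^k\le n^{-2}$.

\begin{definition}
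A walk $\gamma=(\gamma_0,\dots,\gamma_k)\in[n]^{k+1}$ is \emph{admissible} if $\gamma_i\not\equiv\gamma_j\pmod{k^2}$ whenever $0<|i-j|\le\ell$. With $W_e=Y_e-d/n$, put
\[
X_\gamma=s^{-k}\prod_{i=1}^kW_{\gamma_{i-1}\gamma_i},\qquad
S_{uv}=\sum_{\substack{\gamma\text{ admissible}\\ \gamma_0=u,\ \gamma_k=v}}X_\gamma .
\]
\end{definition}

The matrix $S$ is symmetric. Any $\ell$ consecutive steps of an admissible walk form a path, and in particular the walk never backtracks. Working with residues will make $S$ easy to compute.

\begin{definition}
A \emph{configuration} $\tau$ is a tuple of at most four admissible walks whose union $H$, viewed as a simple graph, is connected. Its \emph{cycle rank} is $c=|E(H)|-|V(H)|+1$. An edge is \emph{repeated} if the walks traverse it at least twice in total, and $h$ denotes the total number of steps along repeated edges. We write $X_\tau=\prod_{\gamma\in\tau}X_\gamma$. Two configurations have the same \emph{shape} if a permutation of $V$ carries one to the other.
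\end{definition}

The first lemma bounds the weight of a shape, and the second counts shapes.

\begin{lemma}\label{lem:flow}
Let $\tau$ be a configuration, and let $I_\tau$ be a product, possibly empty, of indicators $I_{xy}$ with $x,y\in V(H)$. Then
\[
0\le\E[X_\tau I_\tau]\le q^c\,n^{-|E(H)|}\rho^{h/2}.
\]
Consequently, the sum of $\E[X_\tau I_\tau]$ over the configurations of one shape is at most $n(q/n)^c\rho^{h/2}$.
\end{lemma}

\begin{proof}
Suppose that the edge $e=xy$ is traversed $j$ times. As $W_e$ takes two values and has mean zero, $W_e^j=\alpha_j+\beta_jW_e$, where $\alpha_j=\E W_e^j$ and $\beta_j=(1-d/n)^j-(-d/n)^j$. Since $d/n\le1/2$, we have $0\le\alpha_j\le d/n$ and $0\le\beta_j\le1$. Also $\alpha_1=0$ and $\beta_1=1$. By~\eqref{eq:edge},
\[
\E[W_e^j\mid\sigma]=\sum_{\xi\in\Z_q}f_e(\xi)\,\omega^{\xi(\sigma_x-\sigma_y)},
\qquad f_e(0)=\alpha_j,\quad f_e(\xi)=\frac{\beta_js}n\ \text{ for }\xi\ne0 .
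\]
These coefficients are nonnegative. They are at most $s/n$ if $j=1$, and at most $d/n\le d^{j/2}/n=s^j\rho^{j/2}/n$ if $j\ge2$. An indicator $I_{xy}$ has an expansion of the same form, with every coefficient equal to $1/q$. If $I_\tau$ has $r$ factors, add one edge $xy$ to $H$ for each of them, allowing loops and parallel edges. Orient all edges.

The variables $W_e$ are independent given $\sigma$, so we may multiply the expansions and then average over $\sigma$. A choice of frequencies $(\xi_e)$ survives exactly when it is a \emph{flow}, meaning that the incoming and outgoing frequencies have the same sum in $\Z_q$ at each vertex. If $\tau$ consists of $|\tau|$ walks, this gives
\begin{equation}\label{eq:flow}
\E[X_\tau I_\tau]=s^{-k|\tau|}\sum_{\text{flows }\xi}\ \prod_ef_e(\xi_e).
\end{equation}
A flow is determined by its values off a spanning tree, so there are at most $q^{c+r}$ flows. Each product lies between $0$ and $s^{k|\tau|}\rho^{h/2}n^{-|E(H)|}q^{-r}$, which proves the inequality. Finally, a shape has at most $n^{|V(H)|}=n^{|E(H)|+1-c}$ configurations.
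\end{proof}

\begin{lemma}\label{lem:shapes}
There are at most $\Lambda^{c+1}$ shapes of cycle rank $c$, where $\Lambda=n^{o(1)}$ does not depend on $c$.
\end{lemma}

\begin{proof}
Fix the number of walks, and cut each at the times divisible by $\ell$. This gives $p\le4\ell$ paths, whose union $H$ has at most $N=4k+1$ vertices. Choose a spanning tree $T$ of $H$. List, with repetitions, the $2p$ ends of the paths and the $2c$ ends of the edges outside $T$. An unlisted vertex is interior to a path and has all its edges in $T$, so every leaf of $T$ is listed.

We can therefore rebuild $T$, starting from the first listed vertex, by joining each further listed vertex to the current subtree. Each time there are at most $N$ choices for the point of attachment and at most $N$ for the length of the new branch, which may be zero. So up to isomorphism there are at most $N^{4(p+c)}$ possibilities for $T$ with its list, and these determine $H$.

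Each of the $p$ paths is determined by its ends and by which edges outside $T$ it uses. Indeed, the symmetric difference of two candidates is a subgraph of $T$ with all degrees even, hence empty. Altogether there are at most $4N^{4(4\ell+c)}2^{4\ell c}\le\Lambda^{c+1}$ shapes, with $\Lambda=(2N)^{16\ell}=n^{o(1)}$.
\end{proof}

Since $\Lambda q/n=o(1)$, the two lemmas combine in a geometric series. For $c_0\in\{0,2\}$ and any $h_0\ge0$,
\begin{equation}\label{eq:master}
\sum_{\tau:\ c\ge c_0,\ h\ge h_0}\E[X_\tau I_\tau]\le n^{1+o(1)}\Big(\frac qn\Big)^{c_0}\rho^{h_0/2}.
\end{equation}
In particular, the configurations with $c\ge2$ or $h\ge2k$ contribute at most $q^2n^{-1+o(1)}=o(q)$ in total. We call them \emph{negligible}. The next lemma identifies the pairs of walks that are not.

\begin{lemma}\label{lem:cycle}
Let $\gamma,\gamma'$ be admissible walks from $u$ to $v$, and suppose that $(\gamma,\gamma')$ is not negligible. Then $H$ is a cycle of length $2(k-i-j)$ with pendant paths of lengths $i,j\ge0$ attached at opposite vertices. Both walks traverse the two pendant paths, and they take opposite sides of the cycle. Thus $(i,j)$ determines the shape, $c=1$, and $h=2(i+j)$.
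\end{lemma}

\begin{proof}
Since $h<2k$, some edge is traversed only once, so $\gamma\ne\gamma'$. Remove their longest common initial and final segments, of $i$ and $j$ steps. The rest of $\gamma$, followed by the rest of $\gamma'$ in reverse, is a closed walk that never backtracks, even at the two junctions. As $c\le1$, the graph $H$ has exactly one cycle, and this closed walk winds around it. It does so only once, since otherwise every edge would be repeated. The two walks use both cycle edges at each junction. As neither walk backtracks, the common segment at a junction must enter the tree hanging there and move steadily away from the cycle.
\end{proof}

We can now show that $S$ has constant correlation with the matrix $(I_{uv})$.

\begin{proposition}\label{prop:moments}
Let $C_\eta=(1+1/\eta)^2$. With high probability,
\[
F_1:=\sum_{u,v\in V}I_{uv}S_{uv}\ge(1-o(1))\,n
\qquad\text{and}\qquad
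F_2:=\sum_{u,v\in V}S_{uv}^2\le(C_\eta+o(1))\,q .
\]
\end{proposition}

\begin{proof}
Expand $F_1$ as a sum over walks, and $F_2$ as a sum over pairs of walks with the same start and the same end. In both sums, vertex-disjoint terms are independent, and every term has nonnegative mean by Lemma~\ref{lem:flow}. So the variance is at most the sum of the expected products of two terms that share a vertex. Two such terms together form a configuration.

If $\gamma$ is a path, then adding the edge $\gamma_0\gamma_k$ makes a cycle, on which flows are constant. So~\eqref{eq:flow} gives $\E[X_\gamma I_{\gamma_0\gamma_k}]=(1-1/q)n^{-k}$. A uniform element of $[n]^{k+1}$ is an admissible path with probability $1-O(k^2/n+\ell/k)=1-o(1)$. Dropping the other terms, we get $\E F_1\ge(1-o(1))n$. By~\eqref{eq:master} with $c_0=h_0=0$, we have $\Var F_1\le n^{1+o(1)}$.

For $F_2$, Lemmas~\ref{lem:flow} and~\ref{lem:cycle} give
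\[
\E F_2\le o(q)+\sum_{i,j\ge0}q\rho^{i+j}\le(C_\eta+o(1))\,q .
\]
Every configuration arising in $\Var F_2$ is negligible. This is clear if one of its two pairs is negligible. Otherwise both pairs are as in Lemma~\ref{lem:cycle}. If their cycles differ, then $c\ge2$, and if their cycles coincide, then every edge is repeated. Hence $\Var F_2=o(q)$. Chebyshev's inequality gives both claims.
\end{proof}

\subsection{Above the KS threshold -- Theorem~\ref{thm:main}(2)}\label{sec:above}

\begin{algorithm}[Above the KS threshold]\label{alg:above}\leavevmode
\begin{enumerate}
\item Compute the matrix $S$.
\item Let $R$ consist of the pairs of distinct vertices $u,v$ with $S_{uv}\ge1/(2m)$.
\item Output $\textsc{Round}(R,9C_\eta)$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Since $m\ge\sqrt n$, the Chernoff bound shows that with high probability every community has at most $4m$ vertices. Assume this, together with~\eqref{eq:pairs} and the bounds of Proposition~\ref{prop:moments}. Then $R$ has at most $4m^2F_2\le(4C_\eta+o(1))nm$ edges.

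Let $P$ be the number of ordered pairs $(u,v)$ with $I_{uv}=1$ and $S_{uv}\ge1/(2m)$. By~\eqref{eq:pairs}, the other ordered pairs contribute at most $(1/2+o(1))n$ to $F_1$. The Cauchy--Schwarz inequality gives
\[
\Big(\frac12-o(1)\Big)n\le\sqrt{PF_2},\qquad\text{so}\qquad P\ge(1-o(1))\frac{nm}{4C_\eta}.
\]
Only $n=o(nm)$ pairs are diagonal, so $R$ has at least $nm/(9C_\eta)$ good edges. Thus $R$ is a $9C_\eta$-sketch, and Lemma~\ref{lem:round} gives $\delta$-recovery.

\emph{Running time.} Fix a starting vertex $u$. Whether a walk may be extended to a given vertex depends only on the residues modulo $k^2$ of its last $\ell$ vertices (all of them, if it has fewer). For each length $i\le k$ and each such list of residues, keep a vector in $\mathbb R^V$. Its $v$th entry is the total weight of the $i$-step walks from $u$ to $v$ that obey the admissibility rule and end with that list. To advance one step, multiply the vector by $Y-(d/n)\one\one^\top$, discard the coordinates whose residue is on the list, and add each other coordinate to the vector for its updated list. This costs $n^{o(1)}(n+|E(G)|)$ operations per vector. There are at most $(k+1)k^{2\ell}=n^{o(1)}$ vectors, and $|E(G)|=O(n)$ with high probability. So all $n$ rows of $S$ take $n^{2+o(1)}$ operations.
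\end{proof}

\end{document}
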